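# Golden Ratio-Type Algorithms With Large Step Sizes for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Keywords:** equilibrium problem | extragradient method | golden ratio technique | increasing step size | Lipschitz-type condition | weak convergence

## ABSTRACT

Rehman, Pholasa and Pakkaranang proved weak convergence of a golden ratio subgradient extragradient method with increasing step sizes for pseudomonotone equilibrium problems of Lipschitz type. Their control conditions still bound the steps in terms of the Lipschitz-type constants. We go past this bound in two ways. Our first algorithm converges weakly under their assumptions on the bifunction, for every step-size sequence in any prescribed compact subinterval of $(0,\infty)$. It solves one convex program per iteration and needs no line search and no problem constants. Our second algorithm is their iteration with both programs solved over the feasible set. For sufficiently small averaging weights, it needs a Lipschitz-type condition, in product form, only modulo skew-symmetric bifunctions with a mild continuity property. On solvable Lipschitz continuous convex–concave saddle problems, its steps may be arbitrarily large and may even tend to infinity, with a last-iterate gap of order $\ln k/\sqrt k$. Examples show that the remaining bound on its first step is exact, and that the original half-space iteration can fail at large steps for every choice of weights.

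**MSC2020 Classification:** 47J25, 65K15, 90C33, 90C47

## 1 | Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:C\times C\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [1] asks for $x^*\in C$ with
$$F(x^*,y)\ge0,\qquad\forall y\in C.\tag{EP}$$
It covers variational inequalities, convex minimization, saddle problems and Nash games. We denote its solution set by $S$.

The extragradient method [2–4] solves two strongly convex programs per iteration. Its analysis rests on the Lipschitz-type condition [5]
$$F(x,z)\le F(x,y)+F(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\tag{1}$$
and on a step size below $1/(2\max\{c_1,c_2\})$.

Rehman, Pholasa and Pakkaranang [6] combined this method with the half-spaces of Censor, Gibali and Reich [7] and the averaging of Malitsky [8]:
$$\begin{cases}w_k=\frac{\varphi-1}{\varphi}x_k+\frac1\varphi w_{k-1},\\ y_k=\arg\min_{y\in C}\{\kappa_1\lambda_kF(w_k,y)+\frac12\|y-w_k\|^2\},\\ z_k=\arg\min_{y\in\mathcal H_k}\{\kappa_2\lambda_kF(y_k,y)+\frac12\|y-w_k\|^2\},\\ x_{k+1}=(1-\alpha_k)w_k+\alpha_kz_k.\end{cases}\tag{2}$$
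Here $F$ is defined on $\mathcal H\times\mathcal H$, and $\mathcal H_k\supseteq C$ is the half-space given by the optimality condition for $y_k$. The steps $\lambda_k$ are nondecreasing.

Their main result [6, Theorem 3.6] gives weak convergence when $\lambda_k\le\Lambda$, $\kappa_2\le\kappa_1$ and $\mu>\kappa_1\Lambda^2$, where $\mu$ is a parameter of the step-size rule. With the bound $\Lambda$ of [6, Lemma 3.3], the last condition forces
$$2\kappa_1\Lambda\max\{c_1,c_2\}<1.\tag{3}$$
The steps thus increase only within the classical range, and the hypothesis cannot be checked in advance without $c_1$ and $c_2$.

Earlier work avoids (3) in three ways:

i. *Reducing the step.* Adaptive rules for (EP) [9, 10] and for variational inequalities [8, 11–13] shorten the step when they observe a large Lipschitz quotient.

ii. *Line search.* An arbitrary proximal parameter can be kept at the cost of an inner search, followed by a subgradient and projection step [4].

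iii. *Special structure.* For skew linear operators [14] and convex–concave problems [15, 16], a long first step is possible when the second program is replaced by a correction of computed length.

To our knowledge, neither of the following results is contained in that work.

- **No control conditions (Theorem 3.4).** Under the assumptions of [6] on $F$, Algorithm 1 converges weakly for every sequence of steps in any interval $[\underline\lambda,\Lambda]\subset(0,\infty)$ chosen by the user. Each iteration takes one convex program and one value of $F$. The algorithm adapts its weights, through finitely many restarts, and never alters the steps.

- **The Lipschitz-type condition modulo skew-symmetry (Theorem 3.8).** Algorithm 2 is (2) with $\mathcal H_k$ replaced by $C$. Suppose that $F=F_1+F_2$, where $F_1$ satisfies the product form of (1) with constant $L$, and $F_2$ is skew-symmetric and satisfies the continuity bound of Lemma 3.6. For suitably small weights, bounded nondecreasing steps need only satisfy
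$$(\kappa_1\lambda_*L)^2+\frac{\kappa_2}{2\kappa_1}<1,\qquad\lambda_*=\lim_k\lambda_k.$$
The bifunction $F$ itself may violate (1). If $L=0$, the steps may tend to infinity at a controlled speed, and the last-iterate gap is $O(1/\lambda_k)$.

Both algorithms differ from (2). Examples 4.3 and 4.5 show that neither theorem is true for (2) itself.

Several ideas come from elsewhere. Algorithm 1 feeds back a running average, as do [8] and the heavy anchor dynamics of Gadjov and Pavel [17], and its restarts are the usual doubling device. A long exp…loratory step followed by a short update appears in [18]. Zhu and Rockafellar [19] move toward the best response to a best response. The Lyapunov function for Algorithm 2 adds Fukushima's gap function [20] to a squared distance, as is done for projection dynamics in [21]. Our main new estimates are Lemmas 3.3 and 3.7.

Section 2 collects the tools, Section 3 presents the algorithms and their analysis, and Section 4 gives applications and counterexamples.

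## 2 | Preliminaries

We write $\rightharpoonup$ for weak convergence and $t_+=\max\{t,0\}$. The bifunction $F$ is called:

a. *pseudomonotone* if $F(x,y)\ge0$ implies $F(y,x)\le0$;

b. *strongly pseudomonotone* if, for some $\sigma>0$, $F(x,y)\ge0$ implies $F(y,x)\le-\sigma\|x-y\|^2$;

c. *skew-symmetric* if $F(x,y)+F(y,x)=0$ for all $x,y\in C$.

For $x\in C$ and $R>0$, put
$$\operatorname{gap}_R(x)=\sup\{-F(x,p):p\in C,\ \|p-x\|\le R\}.$$
When $F(x,\cdot)$ is convex, this nonnegative number vanishes exactly when $x\in S$.

**Lemma 2.1** ([22]). *Let $f:C\to\mathbb R$ be convex and lower semicontinuous, and let $v\in\mathcal H$. Then $f+\frac12\|\cdot-v\|^2$ has a unique minimizer $y=\operatorname{prox}_f(v)$ on $C$, and*
$$f(p)-f(y)\ge\langle v-y,p-y\rangle,\qquad\forall p\in C.$$

**Lemma 2.2** ([22]). *Let nonnegative sequences satisfy $a_{k+1}\le(1+\varepsilon_k)a_k-b_k+e_k$ for large $k$, with $\sum\varepsilon_k<\infty$ and $\sum e_k<\infty$. Then $\{a_k\}$ converges and $\sum b_k<\infty$.*

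## 3 | Main Results

**Assumption 3.1.** We use the conditions of [6], but require them only on $C$.

F1. $F(x,x)=0$.

F2. $S\ne\emptyset$.

F3. $F$ is pseudomonotone.

F4. Inequality (1) holds for some $c_1,c_2>0$.

F5. Each $F(x,\cdot)$ is convex and lower semicontinuous.

F6. Each $F(\cdot,y)$ is sequentially weakly upper semicontinuous.

Both convergence proofs end with the following variant of Opial's argument [23].

**Lemma 3.2.** *Assume F6. Let $\{p_k\}\subset C$ be bounded. Let $\theta_k\in(0,1]$ and $P_k\ge0$ satisfy $\sum\theta_k=\infty$ and $\sum\theta_kP_k<\infty$. Suppose that:*

i. *$\|p_{k+1}-p_k\|\le\theta_k\sqrt{P_k}$;*

ii. *for each $R>0$ there is $M_R$ with $\operatorname{gap}_R(p_k)\le M_R(P_k+\sqrt{P_k})$;*

iii. *$\langle p_k,p-q\rangle$ converges for all $p,q\in S$.*

*Then $\{p_k\}$ converges weakly to a point of $S$.*

*Proof.* Put $T_k=\sum_{i\ge k}\theta_iP_i$, so that $T_k\to0$. Given $k$, let $n$ be the first index with $\sum_{i=k}^n\theta_i\ge1$, and let $j(k)$ minimize $P_j$ over $k\le j\le n$. Then $P_{j(k)}\le T_k$. By (i) and the Cauchy–Schwarz inequality, $\|p_{j(k)}-p_k\|\le\sqrt{T_k}$.

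If $p_k\rightharpoonup p$ along a subsequence, then $p\in C$ and $p_{j(k)}\rightharpoonup p$ along it. By (ii) and F6, $F(p,y)\ge0$ for every $y\in C$. So all weak cluster points lie in $S$. For two of them, $p$ and $q$, (iii) gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, whence $p=q$. □

In our first scheme, the step sizes are an input that is never modified.

---

**ALGORITHM 1** | Golden ratio-type method with prescribed step sizes.

**Initialization:** Choose $0<\underline\lambda\le\Lambda<\infty$, any sequence $\{\lambda_k\}\subset[\underline\lambda,\Lambda]$, and $x_1=w_0=\hat x\in C$. Set $\tau=\min\{1,\underline\lambda/2\}$ and $Z_0=0$. The current value of $\tau$ determines
$$\rho=\frac1{16\tau},\qquad\omega=\frac\tau{2\Lambda},\qquad\varphi=\frac1{1-\omega}.$$

**for** $k=1,2,\dots$ **do**

*Step 1 (averaging):* $w_k=\frac{\varphi-1}\varphi x_k+\frac1\varphi w_{k-1}$ and $s_k=x_k-w_k$.

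*Step 2 (convex program):* $y_k=\operatorname{prox}_{\lambda_kF(x_k,\cdot)}(x_k-\lambda_k\rho s_k)$.

*Step 3 (relaxation):* $g_k=(x_k-y_k)/\lambda_k$ and $x_{k+1}=x_k-\tau g_k$.

*Step 4 (test):* Put $\xi_k=g_k-\rho s_k$ and
$$B_k=-F(x_k,y_k)-\lambda_k\langle\xi_k,g_k\rangle,\qquad Z_k=Z_{k-1}+B_k+\|g_k\|^2-\frac\rho2\|s_k\|^2.$$
If $Z_k>\tau^{-2}$, *restart*: halve $\tau$, and reset $x_{k+1}=w_k=\hat x$ and $Z_k=0$.

**end for**

---

Since $\tau\le\lambda_k$, the points $x_k$ and $w_k$ stay in $C$. Also $(\varphi-1)/\varphi=\omega\le1/4$ and $1<\varphi<2$. Lemma 2.1 gives $F(x_k,p)-F(x_k,y_k)\ge\langle\xi_k,p-y_k\rangle$, that is,
$$h_k(p):=F(x_k,p)+B_k-\langle\xi_k,p-x_k\rangle\ge0,\qquad\forall p\in C.\tag{4}$$
In particular, $B_k=h_k(x_k)\ge0$.

The number $B_k$ is the error in the cut (4). We control its partial sums by applying the averaging of Step 1 to the functions $h_k$.

**Lemma 3.3.** *Under F1, F4 and F5, Algorithm 1 restarts only finitely often.*

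*Proof.* Put $\delta=\min\{\underline\lambda,1/(8c_2)\}$. Consider the run of iterations that follows a restart, and suppose that $\tau\le\delta$ in this run. Renumber the run from $0$, so that $x_0=w_0=\hat x$ and $s_0=0$. Fix an index $n$ of the run. Unmarked sums are over $0\le k\le n$, and $x_{n+1}$, $s_{n+1}$ are computed as if there were no restart. Steps 1 and 3 give
$$s_{k+1}=(1-\omega)(s_k-\tau g_k).\tag{5}$$

For a sequence $\{q_k\}$ of vectors or functions, let $\bar q_0=q_0$ and $\bar q_k=\omega q_k+(1-\omega)\bar q_{k-1}$. Then $\bar q_k=\sum_{j\le k}\pi_{kj}q_j$ is a convex combination, and $\bar x_k=w_k$.

*Step 1: An energy inequality.* The point $p=x_k-\delta g_k$ lies on $[x_k,y_k]$, and $x_{k+1}=x_k+\frac\tau\delta(p-x_k)$. Convexity and (1) give, for $j\le k$,
$$\begin{aligned}F(x_j,x_{k+1})-F(x_j,x_k)&\le\frac\tau\delta\big[F(x_j,p)-F(x_j,x_k)\big]\\&\le\frac\tau\delta\Big[\frac\delta{\lambda_k}F(x_k,y_k)+c_1\|x_j-x_k\|^2+c_2\delta^2\|g_k\|^2\Big].\end{aligned}$$
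Average over $j$ and use the definition of $B_k$. With $W_k=\sum_{j\le k}\pi_{kj}\|x_j-x_k\|^2$, we obtain
$$\bar h_k(x_{k+1})-\bar h_k(x_k)\le\tau\Big[-\frac{B_k}\Lambda+\langle\bar\xi_k-\xi_k,g_k\rangle+\frac18\|g_k\|^2+\frac{c_1}\delta W_k\Big].$$
By (4), we have $\bar h_0(x_0)=B_0$, $\bar h_n(x_{n+1})\ge0$, and $\bar h_k(x_k)\le\omega B_k+\bar h_{k-1}(x_k)$ for $k\ge1$. Summing and using $\omega=\tau/(2\Lambda)$ yields
$$\begin{aligned}\frac1{2\Lambda}\sum B_k\le{}&\frac{B_0}\tau+\sum\langle\bar g_k-g_k,g_k\rangle+\rho\sum\langle s_k-\bar s_k,g_k\rangle\\&+\frac18\sum\|g_k\|^2+\frac{c_1}\delta\sum W_k.\end{aligned}\tag{6}$$

*Step 2: The term with $\bar g_k$.* By (5) and induction,
$$\bar g_k=\omega g_k-\frac\omega\tau s_k+(1-\omega)^{k+1}g_0.$$
Using $\omega\le1/4$, and applying $ab\le2a^2+b^2/8$ twice, we get
$$\sum\langle\bar g_k-g_k,g_k\rangle\le-\frac12\sum\|g_k\|^2+\frac1{2\Lambda^2}\sum\|s_k\|^2+\frac{4\Lambda}\tau\|g_0\|^2.\tag{7}$$

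*Step 3: The term with $\rho$.* Put $e_k=s_k-\bar s_k$ and $\Delta_k=s_{k+1}-s_k$. Since $\varphi e_{k+1}=e_k+\Delta_k$,
$$-2\langle e_k,\Delta_k\rangle\le\|e_k\|^2-\|e_{k+1}\|^2+\|\Delta_k\|^2.$$
Since $(\varphi-1)e_k=\bar s_k-\bar s_{k-1}$, where $\bar s_{-1}=0$,
$$(\varphi-1)\langle e_k,s_k\rangle\ge\langle\bar s_k-\bar s_{k-1},\bar s_k\rangle\ge\tfrac12\big(\|\bar s_k\|^2-\|\bar s_{k-1}\|^2\big).$$
By (5), $\tau g_k=-\varphi\Delta_k-(\varphi-1)s_k$. As $e_0=0$, telescoping gives $\tau\sum\langle e_k,g_k\rangle\le\sum\|\Delta_k\|^2$. Also $\|\Delta_k\|^2\le2\omega^2\|s_k\|^2+2\tau^2\|g_k\|^2$ by (5). Since $\rho\tau=1/16$, it follows that
$$\rho\sum\langle e_k,g_k\rangle\le\frac18\sum\|g_k\|^2+\frac1{32\Lambda^2}\sum\|s_k\|^2.\tag{8}$$

*Step 4: The term with $W_k$.* We have $W_k=\|s_k\|^2+U_k$, where $U_k=\sum_{j\le k}\pi_{kj}\|x_j-w_k\|^2$. This variance satisfies $U_0=0$ and
$$U_k=(1-\omega)U_{k-1}+\omega(1-\omega)\|x_k-w_{k-1}\|^2=(1-\omega)U_{k-1}+\omega\varphi\|s_k\|^2.$$
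Hence $\sum U_k\le\varphi\sum\|s_k\|^2$ and $\sum W_k\le3\sum\|s_k\|^2$.

*Step 5: Conclusion.* Inserting this bound, (7) and (8) into (6) gives
$$\frac1{2\Lambda}\sum B_k+\frac14\sum\|g_k\|^2\le\Big(\frac1{\Lambda^2}+\frac{3c_1}\delta\Big)\sum\|s_k\|^2+\frac{B_0+4\Lambda\|g_0\|^2}\tau.$$
The numbers $B_0$ and $\|g_0\|$ are bounded independently of the run, because
$$B_0+\frac{\lambda_0}2\|g_0\|^2\le\max_{y\in C}\Big\{-F(\hat x,y)-\frac1{2\Lambda}\|y-\hat x\|^2\Big\}<\infty.$$
So there is a constant $M$, independent of the run and of $n$, such that
$$\sum\big(B_k+\|g_k\|^2\big)\le M\sum\|s_k\|^2+\frac M\tau.$$
If also $\tau\le1/(32M)$, then $\rho/2\ge M$, and $Z_n\le M/\tau\le\tau^{-2}$ for every $n$. Such a run never ends. Each restart halves $\tau$, so there are only finitely many. □

**Theorem 3.4** (Weak convergence of Algorithm 1). *Suppose that F1–F6 hold. For every $0<\underline\lambda\le\Lambda<\infty$ and every sequence $\{\lambda_k\}\subset[\underline\lambda,\Lambda]$, the sequence $\{x_k\}$ generated by Algorithm 1 converges weakly to a solution of* (EP). *Moreover, for each $R>0$,*
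$$\sum_k\operatorname{gap}_R(x_k)^2<\infty,\qquad\min_{j\le k}\operatorname{gap}_R(x_j)=o(k^{-1/2}).$$

*Proof.* By Lemma 3.3 we may discard the iterations up to the last restart. Then $\tau$, $\rho$ and $\varphi$ are constant, and $Z_k\le\tau^{-2}$. Fix $x^*\in S$. By F3, $F(x_k,x^*)\le0$, so (4) gives $\langle\xi_k,x^*-x_k\rangle\le B_k$. Define
$$D_k=\frac1{2\tau}\|x_k-x^*\|^2+\frac\rho{2(\varphi-1)}\|w_{k-1}-x^*\|^2.$$
Since $w_k-w_{k-1}=(\varphi-1)s_k$ and $\tau\le1$,
$$\begin{aligned}D_{k+1}-D_k&\le-\langle g_k,x_k-x^*\rangle+\frac\tau2\|g_k\|^2+\rho\langle s_k,w_k-x^*\rangle\\&\le B_k+\frac12\|g_k\|^2-\rho\|s_k\|^2.\end{aligned}$$
The nonnegative numbers $\Psi_k(x^*)=D_k+\frac32(\tau^{-2}-Z_{k-1})$ therefore satisfy
$$\Psi_{k+1}(x^*)\le\Psi_k(x^*)-\frac12B_k-\|g_k\|^2-\frac\rho4\|s_k\|^2.$$
Thus $\Psi_k(x^*)$ converges, $\{x_k\}$ is bounded, and $P_k=B_k+\|g_k\|^2+\|s_k\|^2$ is summable.

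By (4), $\operatorname{gap}_R(x_k)\le B_k+R\|\xi_k\|$. Hence the squared gaps are summable, which implies the stated rate.

For $p,q\in S$, the convergence of $\Psi_k(p)-\Psi_k(q)$ shows that
$$\Big\langle\frac1\tau x_k+\frac\rho{\varphi-1}w_{k-1},\,p-q\Big\rangle$$
converges. Since $x_k-w_{k-1}=\varphi s_k\to0$, so does $\langle x_k,p-q\rangle$. Lemma 3.2 with $\theta_k=1$ completes the proof. □

**Remark 3.5.** Every bounded nondecreasing sequence of positive steps is admissible in Theorem 3.4, whatever $c_1$ and $c_2$ are. Large steps are paid for by a small relaxation factor $\tau/\lambda_k$, which nevertheless stays bounded away from zero. We do not claim that Algorithm 1 is faster than methods that reduce the step.

We now return to the extragradient iteration, for which increasing steps yield a last-iterate rate.

---

**ALGORITHM 2** | Golden ratio extragradient method with nondecreasing step sizes.

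**Initialization:** Choose $w_0,x_1\in C$, $\varphi>1$, $\kappa_1,\kappa_2>0$, weights $\{\alpha_k\}\subset(0,1)$, and steps $0<\lambda_1\le\lambda_2\le\cdots$.

**for** $k=1,2,\dots$ **do**

*Step 1 (averaging):* $w_k=\frac{\varphi-1}\varphi x_k+\frac1\varphi w_{k-1}$.

*Step 2 (two programs over $C$):* $y_k=\operatorname{prox}_{\kappa_1\lambda_kF(w_k,\cdot)}(w_k)$ and $z_k=\operatorname{prox}_{\kappa_2\lambda_kF(y_k,\cdot)}(w_k)$.

*Step 3 (relaxation):* $x_{k+1}=(1-\alpha_k)w_k+\alpha_kz_k$.

**end for**

---

For this scheme we replace F4 by the following condition.

**F4′.** There are $L,K_0,K_1\ge0$ such that, for all $x,y,y',z\in C$ and $t\in(0,1]$, with $x_t=x+t(z-x)$,
$$\begin{aligned}\frac{F(x,y')-F(x_t,y')}t\le{}&F(x,y)+F(y,z)+L\|x-y\|\big(\|y-z\|+\|x-z\|\big)\\&+\big(K_0+K_1\|x-z\|\big)\big(\|y'-y\|+t\|x-z\|\big).\end{aligned}$$

Only $L$ will bound the steps. The constants $K_0$ and $K_1$ will affect the weights. The next lemma explains the condition.

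**Lemma 3.6.** *Let $F=F_1+F_2$, where both terms satisfy F1 and F5 and $F_2$ is skew-symmetric. Suppose that, on $C$,*
$$F_1(x,z)\le F_1(x,y)+F_1(y,z)+L\|x-y\|\|y-z\|,\tag{9}$$
$$F_2(y',z)-F_2(y',x)-F_2(y,z)+F_2(y,x)\le\big(K_0+K\|x-z\|\big)\|y'-y\|.\tag{10}$$
*Then F4′ holds with constants $L$, $K_0$ and $K_1=L+K$.*

*Proof.* Applying (9), convexity, and (9) again, we get
$$\begin{aligned}F_1(x,y')-F_1(x_t,y')&\le F_1(x,x_t)+tL\|x-z\|\|x_t-y'\|\\&\le t\big[F_1(x,y)+F_1(y,z)+L\|x-y\|\|y-z\|+L\|x-z\|\|x_t-y'\|\big].\end{aligned}$$
Here $\|x_t-y'\|\le\|x-y\|+\|y'-y\|+t\|x-z\|$. By skew-symmetry, convexity and (10),
$$\begin{aligned}F_2(x,y')-F_2(x_t,y')&\le t\big[F_2(y',z)-F_2(y',x)\big]\\&\le t\big[F_2(x,y)+F_2(y,z)+(K_0+K\|x-z\|)\|y'-y\|\big].\end{aligned}$$
Adding the two estimates proves the lemma. □

Condition (9) is the product form of (1). It holds for $\langle Ax,y-x\rangle+f(y)-f(x)$ whenever $A$ is $L$-Lipschitz. Condition (10) holds, for instance, if the functions $F_2(\cdot,z)$ have a common Lipschitz constant.

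For Algorithm 2, set $\lambda_0=\lambda_1$ and
$$a_k=\kappa_1\lambda_k,\qquad r=\frac{\kappa_2}{\kappa_1},\qquad\theta_k=\frac{\varphi-1}\varphi\alpha_k,\qquad\eta_k=1-\frac{\lambda_{k-1}}{\lambda_k},$$
$$\ell=\sup_k(La_k),\qquad\gamma=\frac r2\Big(1-\ell^2-\frac r2\Big).$$
Put also
$$u_k=w_k-y_k,\qquad d_k=w_k-z_k,\qquad N_k=-a_kF(w_k,y_k),\qquad P_k=N_k+\|d_k\|^2.$$
All iterates lie in $C$, and $w_{k+1}=w_k-\theta_kd_k$. By Lemma 2.1,
$$-a_kF(w_k,p)\le N_k-\langle u_k,p-y_k\rangle,\qquad\forall p\in C.\tag{11}$$
Since $\langle u_k,p-y_k\rangle=\|u_k\|^2+\langle u_k,p-w_k\rangle$, this implies
$$N_k\ge\|u_k\|^2,\qquad\operatorname{gap}_R(w_k)\le\frac{N_k+R\sqrt{N_k}}{a_k}.\tag{12}$$
For $p\in C$, define
$$\Phi_k(p)=\frac12\|w_k-p\|^2+r\Big[(1-\eta_k)N_k-\frac12\|u_k\|^2\Big].$$

The usual analysis estimates $F(y_k,z_k)$ by (1). In $\Phi_k$, that term cancels.

**Lemma 3.7.** *Assume F1, F4′, F5 and $\ell^2+r/2<1$. Then, for all $p\in C$ and $k\ge1$,*
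$$\begin{aligned}\Phi_{k+1}(p)\le{}&\Phi_k(p)+r\eta_kN_k-\gamma\theta_kP_k+ra_k\theta_kF(y_k,p)\\&+6\theta_k^2\big[(1+K_1^2a_k^2)P_k+K_0^2a_k^2\big].\end{aligned}\tag{13}$$

*Proof.* Drop the index $k$, and mark the index $k+1$ by a plus sign. Put $v=z-y=u-d$, $e=y^+-y$ and $m=K_0+K_1\|d\|$.

Lemma 2.1 for the second program gives $\langle d,z-p\rangle\ge ra[F(y,z)-F(y,p)]$. Hence
$$\tfrac12\|w^+-p\|^2\le\tfrac12\|w-p\|^2-\theta\|d\|^2-ra\theta\big[F(y,z)-F(y,p)\big]+\tfrac12\theta^2\|d\|^2.\tag{14}$$

Apply F4′ with $x=w$, $y'=y^+$ and $t=\theta$, and then (11) at $y^+$. This gives
$$\begin{aligned}-aF(w^+,y^+)\le{}&N-\langle u,e\rangle+\theta\big[-N+aF(y,z)+\ell\|u\|(\|v\|+\|d\|)\big]\\&+\theta am\big(\|e\|+\theta\|d\|\big).\end{aligned}$$
The left side equals $(1-\eta^+)N^+$. With $f=u^+-u=-\theta d-e$, we also have
$$-\tfrac12\|u^+\|^2=-\tfrac12\|u\|^2+\theta\langle u,d\rangle+\langle u,e\rangle-\tfrac12\|f\|^2.$$
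Add these two relations. Since $\|e\|\le\|f\|+\theta\|d\|$ and $\theta am\|f\|-\frac12\|f\|^2\le\frac12\theta^2a^2m^2$, we obtain
$$\begin{aligned}(1-\eta^+)N^+-\tfrac12\|u^+\|^2\le{}&N-\tfrac12\|u\|^2+\theta^2\big(\tfrac12a^2m^2+2am\|d\|\big)\\&+\theta\big[-N+aF(y,z)+\langle u,d\rangle+\ell\|u\|(\|v\|+\|d\|)\big].\end{aligned}\tag{15}$$

Adding $r$ times (15) to (14) eliminates $F(y,z)$:
$$\Phi^+(p)\le\Phi(p)+r\eta N-\theta Q+ra\theta F(y,p)+\theta^2E,$$
where
$$Q=\|d\|^2+r\big[N-\langle u,d\rangle-\ell\|u\|(\|v\|+\|d\|)\big],\qquad E=\tfrac12\|d\|^2+r\big(\tfrac12a^2m^2+2am\|d\|\big).$$
As $r<2$,
$$E\le\tfrac52\|d\|^2+3a^2m^2\le6\big[(1+K_1^2a^2)P+K_0^2a^2\big].$$

To bound $Q$, use $2\langle u,d\rangle=\|u\|^2+\|d\|^2-\|v\|^2$ and $2\ell\|u\|\|v\|\le\ell^2\|u\|^2+\|v\|^2$. Then
$$Q\ge r\big(N-\|u\|^2\big)+\Big(1-\frac r2\Big)\|d\|^2-r\ell\|u\|\|d\|+\frac r2(1-\ell^2)\|u\|^2.$$
The last three terms are a quadratic form in $(\|d\|,\|u\|)$. Its determinant is $\gamma>0$ and its trace lies in $(0,1]$, so both eigenvalues are at least $\gamma$. Since $r\ge\gamma$ and $N\ge\|u\|^2$, we get $Q\ge\gamma P$. □

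**Theorem 3.8** (Weak convergence of Algorithm 2). *Suppose that F1–F3, F4′, F5 and F6 hold, and that:*

a. *$\ell^2+\kappa_2/(2\kappa_1)<1$;*

b. *$\sum\theta_k=\infty$, $\sum(K_0a_k\theta_k)^2<\infty$, and $\theta_k(1+K_1^2a_k^2)\le\gamma/12$ for large $k$;*

c. *$\sum(\eta_k-\gamma\theta_k/8)_+<\infty$.*

*Then the sequences $\{x_k\}$ and $\{w_k\}$ generated by Algorithm 2 converge weakly to the same solution of* (EP). *Moreover, $\operatorname{gap}_R(w_k)=O(1/\lambda_k)$ for each $R>0$.*

*Proof.* Fix $x^*\in S$, and write $\Phi_k=\Phi_k(x^*)$ and $\varepsilon_k=(\eta_k-\gamma\theta_k/8)_+$. Since $\gamma\le1/4$, condition (c) gives $\eta_k\le1/4$ for large $k$. For such $k$, (12) yields
$$\Phi_k\ge\frac12\|w_k-x^*\|^2+\frac r4N_k.\tag{16}$$
Consequently $r\eta_kN_k\le\frac\gamma4\theta_kP_k+4\varepsilon_k\Phi_k$. By (13) and (b), for large $k$,
$$\Phi_{k+1}\le(1+4\varepsilon_k)\Phi_k-\frac\gamma4\theta_kP_k+6(K_0a_k\theta_k)^2+ra_k\theta_kF(y_k,x^*).\tag{17}$$
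The last term is nonpositive by F3. By Lemma 2.2, $\Phi_k$ converges and $\sum\theta_kP_k<\infty$. By (16), $\{w_k\}$ and $\{N_k\}$ are bounded, so (12) gives the gap estimate.

We now apply Lemma 3.2 to $\{w_k\}$. Condition (i) follows from $w_{k+1}=w_k-\theta_kd_k$, and (ii) from (12). Condition (iii) holds because $\Phi_k(p)-\Phi_k(q)$ converges for $p,q\in S$. Hence $\{w_k\}$ converges weakly to a solution.

Finally, $\|x_{k+1}-w_k\|^2\le\alpha_kP_k\to0$, so $\{x_k\}$ has the same weak limit. □

**Corollary 3.9.** *Suppose that F1–F3, F4′, F5, F6 and condition* (a) *hold. Algorithm 2 converges weakly to a solution in each of the following cases.*

i. *The steps are bounded and $\alpha_k=(k+1)^{-2/3}$.*

ii. *The steps are bounded, $K_0=0$, and $\alpha_k$ is a sufficiently small constant. If $F$ is also strongly pseudomonotone, the convergence is R-linear.*

iii. *$L=0$, $\lambda_k=\sqrt{k+7}/\ln(k+7)$, and $\theta_k=4/(\gamma k)$ for large $k$. In this case $\operatorname{gap}_R(w_k)=O(\ln k/\sqrt k)$.*

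*Proof.* For bounded nondecreasing steps, $\sum\eta_k<\infty$. So (c) holds in cases (i) and (ii), and (b) is immediate.

In case (iii), the steps increase, and for large $k$,
$$\eta_k\le1-\sqrt{\frac{k+6}{k+7}}\le\frac1{2k}=\frac{\gamma\theta_k}8.$$
Also $\theta_k(1+\lambda_k^2)\to0$ and $\theta_k^2\lambda_k^2=O(1/(k\ln^2k))$. Thus (b) and (c) hold.

For the linear rate in (ii), we have $F(y_k,x^*)\le-\sigma\|y_k-x^*\|^2$ and $\Phi_k\le\|y_k-x^*\|^2+3P_k$. Then (17) gives $\Phi_{k+1}\le(1+4\varepsilon_k-c)\Phi_k$ for some $c>0$ and all large $k$. The claim follows from (16) and $x_k=(\varphi w_k-w_{k-1})/(\varphi-1)$. □

**Remark 3.10.** Theorem 3.4 covers every bifunction treated in [6], whereas Theorem 3.8 has a different scope. We derived F4′ from the product form (9), not from (1). Also, if $F_2=0$ and $\kappa_1=\kappa_2$, condition (a) is more restrictive than the classical bound by a factor $\sqrt2$. The gain is that the skew-symmetric part does not enter (a).

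## 4 | Examples and Limits of the Results

The examples in this section are analytic. We report no numerical experiments.

**Example 4.1** (Saddle problems). Let $X$ and $Y$ be closed convex sets, and let $\mathcal L$ be convex–concave on $C=X\times Y$ with a saddle point. Suppose that $\mathcal L$ is Lipschitz continuous or has a Lipschitz gradient. The bifunction
$$F\big((p,q),(p',q')\big)=\mathcal L(p',q)-\mathcal L(p,q')$$
is skew-symmetric and satisfies F1–F3 and F5. Condition F6 holds because $F(\cdot,y)$ is concave and continuous. Inequality (10) holds with $K=0$ in the first case and with $K_0=0$ in the second.

Thus $L=0$, and condition (a) reduces to $\kappa_2<2\kappa_1$. Corollary 3.9 permits every constant step size, and also steps that tend to infinity. Last-iterate rates of order $k^{-1/2}$ are known for other saddle-point methods [24]. Here nearly that rate holds for the extragradient iteration, together with convergence of the iterates.

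Such bifunctions need not be of Lipschitz type. On $[-1,1]^2$, take
$$\mathcal L(p,q)=(p^2+q^2)^{3/4}-2|q|^{3/2}.$$
This $C^1$ function is convex in $p$. It is concave in $q$ because $\partial_q^2(p^2+q^2)^{3/4}\le\frac32|q|^{-1/2}$ for $q\ne0$. For $x=(t,0)$, $y=0$ and $z=(0,t)$ with $0<t\le1$,
$$F(x,z)-F(x,y)-F(y,z)=(2-2^{3/4})\,t^{3/2}.$$
Letting $t\to0$ shows that (1) fails for all $c_1,c_2$.

**Example 4.2** (Affine variational inequalities). Let $F(x,y)=\langle Ax+c,y-x\rangle$ on $\mathbb R^n$ satisfy F2 and F3 on $C$. Let $A_s$ be the symmetric part of $A$. Lemma 3.6 applies with $F_2(x,y)=\langle(A-A_s)x,y\rangle$, $L=\|A_s\|$ and $K_0=0$.

With $\kappa_1=\kappa_2=1$ and a small constant weight, Algorithm 2 converges whenever $\lambda_*\|A_s\|<1/\sqrt2$. By contrast, (3) forces $\lambda_*\|A\|<1$. The ratio of the two step bounds can be arbitrarily large.

**Example 4.3** (The bound on the first step is exact). Let $C=\mathcal H=\mathbb R$ and $F(x,y)=Lx(y-x)$ with $L>0$. Conditions F1–F6 hold, and so does F4′ with this $L$. Iteration (2) and Algorithm 2 coincide here, and
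$$w_{k+1}=\big[1+\theta_kra_kL(a_kL-1)\big]w_k.$$
Suppose that $a_kL\ge1$ for all $k$ and $w_1\ne0$. Then the iterates stay away from the solution $0$, whatever $\kappa_2$, $\varphi$ and $\alpha_k$ are. On the other hand, (a) allows every $\ell<1$ when $\kappa_2$ is small. So the bound $\ell<1$ is exact for Algorithm 2, and Theorem 3.4 cannot hold for (2).

**Example 4.4** (The weights have the right order). Let $C=\mathcal H=\mathbb C$, regarded as $\mathbb R^2$, and let $F(x,y)=\langle iK_1x,y-x\rangle$ with $K_1>0$. Take $r=1$, $a_k=a$ and $\theta_k=\theta$, and put $\beta=aK_1$. Then
$$w_{k+1}=(1-\theta\beta^2-i\theta\beta)w_k.$$
For $w_1\ne0$, convergence holds exactly when $\theta(1+K_1^2a^2)<2$. This matches the last condition in Theorem 3.8(b) up to a constant factor.

**Example 4.5** (The half-space cannot be kept). Regard $\mathcal H=\mathbb C^2$ as $\mathbb R^4$. Let $C=\mathbb C\times\{0\}$ and $F(x,y)=\langle Ax,y-x\rangle$, where
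$$A=\frac13\begin{pmatrix}-2i&2+i\\-2+i&11i\end{pmatrix}.$$
The matrix is skew-Hermitian, so $F$ is skew-symmetric, and $S=\{0\}$. Take $\kappa_1=\kappa_2=\lambda_k=1$. Algorithm 2 converges with the weights of Corollary 3.9(i) or (ii).

Now apply the two programs of (2) at $w=(2,\,2+i)$. Since $w-Aw=(1,\,7-7i)$, we get $y=(1,0)$ and the half-space
$$\{p:\langle w-Aw-y,p-y\rangle\le0\}=\{p:\operatorname{Re}p_2\le\operatorname{Im}p_2\}.$$
Projecting $w-Ay=\big(2+\frac{2i}3,\frac{8+2i}3\big)$ onto it gives
$$z=\Big(2+\frac{2i}3,\ \frac{5+5i}3\Big)=\Big(1+\frac i3\Big)w.$$
These operations commute with multiplication by nonzero complex numbers. Starting (2) from $w_0=x_1=w$, we therefore obtain
$$w_{k+1}=\Big(1+\frac{i\theta_k}3\Big)w_k,\qquad x_{k+1}=\Big(1+\frac{i\alpha_k}3\Big)w_k.$$
Hence $\operatorname{dist}(x_k,C)\ge\sqrt5$ for all $k$, for every $\varphi>1$ and every sequence $\{\alpha_k\}$. Theorem 3.8 thus becomes false if the second program is solved over the half-space $\mathcal H_k$.
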